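# Undecidability of Convergence for Undamped Semismooth Newton and Quasi-Newton Methods in Infinite-Dimensional ℓ¹-Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semismooth Newton and quasi-Newton methods for ℓ¹-regularization in Hilbert space converge locally. We show that, for the undamped methods, no algorithm can tell whether a given run converges. We construct a fixed multichannel convolution on $\mathbb Z$ with three rational taps and condition number below 70, and we take data consisting of two spikes. The minimizer has two nonzero coefficients. Nevertheless, for every sufficiently large shrinkage parameter $\beta$, the set of spike distances for which the semismooth Newton method converges from zero is undecidable. For a fixed compact injective operator, it is undecidable whether some $\beta>0$ gives convergence.

For the convolution and fixed large $\beta$, the result survives small noise, small nonlinear perturbations and small errors in the Hessian. In particular, it holds for Broyden's update started near the true Hessian. Conversely, for linear operators with condition number below $1+\sqrt2$ and large $\beta$, the semismooth Newton method always terminates.

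**Keywords:** Sparsity Regularization, Semismooth Newton Method, Semismooth Quasi-Newton Method, Active Set Methods, Undecidability.

## 1 Introduction

We study Newton-type methods for the problem

$$\min_{u\in\mathcal H}\;F(u)+\sum_{k\in\Lambda}\omega_k|u_k|, \tag{1}$$

where $\mathcal H=\ell^2(\Lambda)$, the set $\Lambda$ is countable, $F$ is smooth and $\omega_k\ge\omega_{min}>0$. The basic instance is the sparsity regularization of a linear equation $Ku=f$, for which

$$F(u)=\tfrac12\|Ku-f\|^2. \tag{2}$$

Griesse and Lorenz [9] applied the semismooth Newton method (SSN), in the active set form of [12], to the optimality condition of (1)–(2). Maass and Muoi [14] extended it to general $F$ and introduced a semismooth quasi-Newton method (SSQN). Both methods depend on a parameter $\beta>0$, and both converge locally [14, Theorems 3.1, 4.2 and 5.1]. Since $\omega_{min}>0$, each step solves a finite linear system, although $\mathcal H$ is infinite-dimensional.

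Undamped methods of this type can cycle [3, 6, 10], and globalized versions have therefore been developed [11, 17]. Iteration counts can grow under mesh refinement [19], and the related homotopy method can need exponentially many steps [15]. In finite dimensions, however, SSN for (2) has only finitely many possible iterates after the first step. It either terminates or cycles, and running it shows which.

Our starting point is the finiteness of the active sets in [14]. For a banded rational $K$ and finitely supported rational data, the method can be executed exactly in $\ell^2$, with no discretization. One may thus ask whether the local theorems can be completed by a checkable criterion for convergence, by a bound on the length of convergent runs, or by a rule for choosing $\beta$. We prove that none of these exists in general, even for unit weights.

- There is a fixed multichannel convolution $K$ with $\operatorname{cond}(K):=\|K\|\|K^{-1}\|<70$ such that, for every $\beta\ge105$, convergence of SSN from $u^0=0$ is undecidable for data with two spikes. Convergent runs have no computable length bound (Theorem 4.1 and Corollary 4.1).
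- There is a fixed compact injective $K$ for which it is undecidable whether any $\beta>0$ gives convergence. When such a $\beta$ exists, its size has no computable bound (same results).
- For the convolution and each $\beta\ge106$, the set of convergent instances is unchanged by small perturbations of $F$ and by quasi-Newton operators that stay close to the Hessian (Theorem 5.1).

The minimization problems themselves are easy. Their minimizers solve $2\times2$ linear systems and satisfy strict complementarity, and iterative soft thresholding converges linearly on all of them [5]. Some restriction on the conditioning is necessary: for $\operatorname{cond}(K)<1+\sqrt2$ and large $\beta$, SSN always terminates (Theorem 6.1).

The idea of making an iteration compute is not new. It gives undecidability for saturated linear systems [4] and PSPACE-completeness for the simplex method [7]. We also borrow threshold networks [16], counter machines [18] and the simulation of machines by cellular automata [20]. The noncomputability results of [1] are of another kind, since they concern the minimizer under inexact input. We know of no earlier undecidability result for the methods of [9, 14].

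Our contribution is the mechanism that makes SSN carry signals, and it has to overcome two obstacles. First, the Hessian is symmetric, and finite threshold networks with symmetric weights have only periods one and two [8]. Second, almost all coefficients of the solution are far from their thresholds, so a signal that leaves the data must sustain itself. We deal with both by using pairs of nearly parallel columns as one-way amplifiers.

Section 2 introduces sign patterns and our class of operators. Section 3 determines the behavior of SSN on this class, and Section 4 derives the undecidability results. Section 5 treats SSQN and nonlinear functionals. Section 6 deals with small condition numbers.

## 2 Auxiliary results

We first write the methods in terms of signs. Put $g(u)=-F'(u)$.

**Definition 2.1** *A pattern is a finitely supported $\sigma\in\{-1,0,1\}^\Lambda$. Its support is called its active set. The pattern of $u\in\mathcal H$ is*

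$$\sigma(u)_k=\begin{cases}\operatorname{sgn}(u_k+\beta g(u)_k)&\text{if }|u_k+\beta g(u)_k|>\beta\omega_k,\\0&\text{otherwise.}\end{cases}$$

Let $\sigma^n=\sigma(u^n)$ have active set $\mathbb A^n$. The iteration [14, (18)] reads

$$u^{n+1}_k=0\quad(k\notin\mathbb A^n),\qquad \big[g(u^n)-C^n(u^{n+1}-u^n)\big]_k=\sigma^n_k\omega_k\quad(k\in\mathbb A^n). \tag{3}$$

It is SSN if $C^n=F''(u^n)$, and SSQN otherwise.

For (2) with $K$ injective, the *Newton point* of a pattern $\sigma$ is the unique $u$ that vanishes off the active set and satisfies $g(u)_k=\sigma_k\omega_k$ on it. In SSN, $u^{n+1}$ is the Newton point of $\sigma^n$.

**Lemma 2.1** *Let $u$ be the Newton point of $\sigma$, and let $\sigma^+=\sigma(u)$.*

1. *If $\sigma_k=0$, then $\sigma_k^+=\operatorname{sgn}g(u)_k$ when $|g(u)_k|>\omega_k$, and $\sigma_k^+=0$ otherwise.*
2. *If $\sigma_k\neq0$, then*
$$\sigma_k^+=\begin{cases}\sigma_k&\text{if }\sigma_ku_k>0,\\ 0&\text{if }-2\beta\omega_k\le\sigma_ku_k\le0,\\ -\sigma_k&\text{if }\sigma_ku_k<-2\beta\omega_k.\end{cases}$$
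3. *If $\sigma^+=\sigma$, then $u$ is the unique minimizer of (1).*

Proof. For 1 and 2, insert $u_k=0$ or $g(u)_k=\sigma_k\omega_k$ into Definition 2.1. If $\sigma^+=\sigma$, they give $g(u)_k\in\omega_k\,\partial|u_k|$ for all $k$. This is the optimality condition of a strictly convex problem. ■

Until the end of Section 5, all weights equal one. Let $N$ be a countable set of *nodes*, and let $\Lambda=N\times\{1,2\}$. We write $u=(u',u'')$ with $u',u''\in\ell^2(N)$, so a pattern assigns a pair of signs to each node. Products and quotients of sequences are taken entrywise, and $1_X$ is the indicator of $X\subset N$.

**Definition 2.2** *A network consists of a real matrix $W=(W_{ij})_{i,j\in N}$, a sequence $d\in(0,1]^N$ and a finite set $S\subset N$ such that*

- *each row and each column of $W$ has finitely many nonzero entries, with absolute sum at most 3;*
- *$d_i/d_j\ge0.95$ whenever $W_{ij}\ne0$ or $W_{ji}\ne0$.*

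*With $y=\frac32\,1_S$, its operator and its data are*

$$Ku=\Big(d\,(u'+2u''),\ \tfrac{d}{10}\big(W^T(u'+2u'')-u''\big)\Big),\qquad f=(y/d,\,0). \tag{4}$$

Set $V_{ij}=d_i^2W_{ji}/d_j^2$. The absolute row sums of $V$ are at most $3/0.95^2<7/2$. For finitely supported $u$ we use the variables

$$p=d^2u',\quad q=d^2u'',\quad x=p+2q,\quad s=\frac{q-Vx}{100},\quad h=y-x+Ws. \tag{5}$$

All of them are finitely supported.

**Lemma 2.2** *The operator (4) is bounded and injective, and*

$$g(u)=(h,\;2h-s). \tag{6}$$

*If $d$ vanishes at infinity, then $K$ is compact. If $d\equiv1$, then $K$ is invertible and $\operatorname{cond}(K)<70$.*

Proof. By (4) and (5), $f-Ku=\big((y-x)/d,\ 10s/d\big)$. Applying $K^*$ gives (6).

The operator $K$ is the product

$$\begin{pmatrix}d&0\\0&d\end{pmatrix}\begin{pmatrix}I&0\\ \frac1{10}W^T&I\end{pmatrix}\begin{pmatrix}I&2I\\0&-\frac1{10}I\end{pmatrix}.$$

Schur's test gives $\|W\|\le3$. Hence the middle factor and its inverse have norm at most $\left\|\left(\begin{smallmatrix}1&0\\0.3&1\end{smallmatrix}\right)\right\|<1.17$. The condition number of a $2\times2$ matrix is at most its squared Frobenius norm divided by the modulus of its determinant, which gives $50.1$ for the last factor. The first factor is bounded and injective, and it is compact if $d$ vanishes at infinity. Since $1.17^2\cdot50.1<70$, the lemma follows. ■

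## 3 Semismooth Newton Method (SSN)

In this section we show that SSN for (4) passes pulses along the edges of $W$. We say that a node *fires* if its signs are $(1,1)$, *recovers* if they are $(0,1)$, and *rests* if they are $(0,0)$.

**Example 3.1** *Take a single node with $W=0$, $d=1$, $y=0$ and $\beta\ge105$. If it fires, then $h=s=1$ and $(p,q)=(-201,100)$. The first coefficient has the wrong sign and is dropped, so the node recovers. Now $q=-1/4.01$ and $|s|<1/400$. The second coefficient is dropped too, and the node rests.*

Thus $s$ is a pulse of height one that lasts for one step. By (5), it acts on the following nodes through $W$. The reaction in the opposite direction, which the symmetry of $K^*K$ enforces, carries the factor $1/100$.

Given a finite nonempty set $X_0$ with $S\subset X_0\subset N$, we put $R_0=\emptyset$ and

$$X_{n+1}=\{i:(W1_{X_n})_i=\tfrac32\},\quad Y_{n+1}=\{i:(W1_{X_n})_i=\tfrac34\},\quad R_{n+1}=Y_{n+1}\cup X_n\cup S. \tag{7}$$

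**Assumption 3.1** *For every $n\ge0$,*

1) *the sequence $W1_{X_n}$ takes values in $\{0,\frac34,\frac32\}$;*

2) *it vanishes on $X_n\cup R_n$.*

**Remark 3.1** *Condition 1) keeps all inputs away from the thresholds, and condition 2) says that only resting nodes receive input. The sets $X_n$ and $R_n$ are finite and their union contains $S$. By 2), they are disjoint.*

Let $\bar\sigma^n$ be the pattern in which $X_n$ fires, $R_n$ recovers and all other nodes rest. We need two lemmas. The first describes the Newton points of such patterns.

**Lemma 3.1** *Let $X,R\subset N$ be finite and disjoint with $S\subset X\cup R$, and suppose that $w=W1_X$ vanishes on $X\cup R$. Consider the Newton point of the pattern in which $X$ fires, $R$ recovers and all other nodes rest.*

(a) *For $i\in X$, we have $-210\le p_i\le-190$ and $95\le q_i\le105$.*

(b) *For $i\in R$, we have $|h_i-\frac12|\le\frac1{40}$. Moreover, $|q_i-\frac12|\le\frac1{10}$ if $i\in S$, and $|q_i+\frac14|\le\frac1{10}$ if $i\notin S$.*

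(c) *For $i\notin X\cup R$, we have $|h_i-w_i|\le\frac3{20}$ and $|2h_i-s_i-2w_i|\le\frac7{20}$.*

Proof. Put $t=s-1_X$, so that $h=y-x+w+Wt$. On $X$ we have $h=2h-s=1$ by (6), and hence $t=0$. On $R$ we have $h=(1+t)/2$. Therefore

$$x=\begin{cases}y-1+Wt&\text{on }X,\\ y-\frac12-\frac t2+Wt&\text{on }R,\\0&\text{elsewhere,}\end{cases} \tag{8}$$

and $\|x\|_\infty\le1+\frac72\|t\|_\infty$.

Off $X$ we have $p=0$, so $q=x/2$ and $t=(x/2-Vx)/100$. This gives $\|t\|_\infty\le\|x\|_\infty/25$. Together, the two inequalities yield

$$\|t\|_\infty\le\tfrac1{20},\qquad\|x\|_\infty\le\tfrac65.$$

On $X$ we have $q=100+Vx$ and $p=x-2q$. Thus $|q-100|\le4.2$ and $|p+200|\le9.6$, which proves (a). Part (b) follows from $h=(1+t)/2$, $q=x/2$ and (8). Outside $X\cup R$ we have $y=x=0$, so $h=w+Wt$ and $s=t$. This proves (c). ■

The second lemma shows what happens when $\beta$ is too small at some node: that node oscillates forever, whatever the other nodes do.

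**Lemma 3.2** *Let $\sigma$ be any pattern. Suppose that $\sigma_i=\pm(-1,1)$ at a node $i$ with $\beta d_i^2<105$. Then its Newton point satisfies $\pm q_i\le-250$, and $\sigma_i^+=-\sigma_i$.*

Proof. At a node with two active coefficients, $|s|\le3$ by (6). At any other node, $p=0$ or $q=0$, so $|q|\le|x|/2$ and $|s|\le\|x\|_\infty/25$. Hence

$$\|s\|_\infty\le\mu:=\max\{3,\|x\|_\infty/25\}.$$

At a node with an active coefficient, (6) gives $|h|\le(1+\mu)/2$. At all other nodes $x=0$. From $x=y-h+Ws$ we obtain $\|x\|_\infty\le2+\frac72\mu<25\mu$. Therefore $\mu=3$ and $\|x\|_\infty\le12.5$.

If $\sigma_i=(-1,1)$, then $s_i=-3$. It follows that $q_i=-300+(Vx)_i\le-250$ and $p_i=x_i-2q_i\ge250$. Both coefficients have the wrong sign, and $250>2\beta d_i^2$. By Lemma 2.1, both signs are reversed. The case $\sigma_i=(1,-1)$ is the same with all signs changed. ■

We can now describe the whole iteration.

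**Theorem 3.1** *For every network, problem (1)–(2) with (4) has a unique minimizer $u^*$. Its support is $S\times\{2\}$, and $|g(u^*)_k|\le\frac35$ off this support.*

*Suppose that Assumption 3.1 holds and that SSN starts from $u^0$ with $\sigma(u^0)=\bar\sigma^0$. If $S=X_0$, then $u^0=0$ is such a point for every $\beta>0$. Put*

$$T=\inf\{n:X_n=\emptyset\},\qquad \delta=\inf\Big\{d_i^2:i\in\bigcup_nX_n\Big\}.$$

1. *If $\beta\delta\ge105$, then $\sigma^n=\bar\sigma^n$ for all $n$. If moreover $T<\infty$, then $u^n\ne u^*$ for $1\le n\le T$ and $u^n=u^*$ for $n\ge T+2$.*
2. *If $T=\infty$ or $\beta\delta<95$, then $\|u^{n+1}-u^n\|\ge190$ for all large $n$.*

Proof. Apply Lemma 3.1 with $X=\emptyset$ and $R=S$. By Lemma 2.1 this pattern reproduces itself, which proves the claims about $u^*$. The claim about $u^0=0$ follows from $g(0)=(y,2y)$.

Suppose that $\sigma^m=\bar\sigma^m$ for all $m\le n$. We compute $\sigma^{n+1}$ from Lemmas 2.1 and 3.1.

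- A resting node rests, recovers or fires according as its input $(W1_{X_n})_i$ is $0$, $\frac34$ or $\frac32$.
- A node of $R_n\cap S$ continues to recover.
- Let $i\in R_n\setminus S$. Then $n\ge1$, and there is $j\in X_{n-1}$ with $j=i$ or $W_{ij}\ne0$. In the previous step, $j$ passed from $(1,1)$ to $(0,1)$, so $2\beta d_j^2\ge190$. Hence $2\beta d_i^2>1>-q_i>0$, and $i$ comes to rest.
- A node $i\in X_n$ recovers if $-p_i\le2\beta d_i^2$. Otherwise it receives the signs $(-1,1)$. This second case forces $\beta d_i^2<105$, and it certainly occurs if $\beta d_i^2<95$.

Comparing with (7), we see that $\sigma^{n+1}=\bar\sigma^{n+1}$ unless the second case of the last item occurs at some node.

If it occurs, Lemma 3.2 applies to that node at every later step. Its coefficient $u_i''=q_i/d_i^2$ then alternates in sign and has modulus at least 250. So the conclusion of 2 holds. This must happen if $\beta\delta<95$, and it cannot happen if $\beta\delta\ge105$.

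If it never occurs, then $\sigma^n=\bar\sigma^n$ for all $n$. At a node of $X_n$, the first coefficient of $u^{n+1}$ is at most $-190$, while those of $u^{n+2}$ and $u^*$ vanish. This completes the proof of 2 and shows that $u^n\ne u^*$ for $1\le n\le T$. If $T<\infty$, then $X_n=\emptyset$ and $R_n=S$ for $n\ge T+1$, so $u^{n+1}=u^*$. ■

## 4 Undecidability for SSN

It remains to find a translation invariant $W$ for which the finiteness of $T$ is undecidable.

A *cellular automaton* consists of a finite alphabet with a blank symbol $\square$ and a rule $\psi$ with $\psi(\square,\square,\square)=\square$. It acts on configurations with finitely many nonblank cells by

$$c^{m+1}_j=\psi(c^m_{j-1},c^m_j,c^m_{j+1}),\qquad j\in\mathbb Z.$$

We use node sets $N=\mathbb Z\times I$ with $I$ finite, and we call $j$ the *site* of the node $(j,i)$.

**Lemma 4.1** *For every cellular automaton there are a finite set $I$, an integer $L\ge3$, an index $\iota(\gamma)\in I$ for each nonblank symbol $\gamma$, and a rational matrix $W$ as in Definition 2.2 with the following properties. The matrix is translation invariant and couples only equal or adjacent sites. For every $c^0$ that is not entirely blank, the set $X_0=\{(j,\iota(c^0_j)):c^0_j\neq\square\}$ satisfies:*

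1. *The rows of $W$ indexed by $X_0$ vanish, and Assumption 3.1 holds for every $S\subset X_0$.*
2. *The set $X_{1+mL}$ consists of exactly one node at each nonblank site of $c^m$.*
3. *$|X_{n+1}\cup Y_{n+1}|\le2|X_n|$ for all $n$.*

*In particular, $T<\infty$ if and only if some $c^m$ is entirely blank.*

Proof. We regard a node as a gate that outputs 1 exactly when its weighted input equals $\frac32$. The weights of its incoming wires form its row of $W$. We use four gates.

| Gate | Weights | Admissible inputs |
|---|---|---|
| $\xi$ (copy) | $\frac32$ | all |
| $\xi\wedge\eta$ | $\frac34,\ \frac34$ | all |
| $\xi+\eta$ | $\frac32,\ \frac32$ | $\xi\eta=0$ |
| $\xi-\eta$ | $\frac32,\ -\frac32$ | $\eta\le\xi$ |

On admissible inputs, the weighted input lies in $\{0,\frac34,\frac32\}$. The formulas

$$\xi\wedge\neg\eta=\xi-(\xi\wedge\eta),\qquad \xi\vee\eta=(\xi\wedge\neg\eta)+\eta$$

use only admissible inputs. A Boolean function that vanishes at the origin is a disjunction of conjunctions, each containing an unnegated variable. It can therefore be built from these gates. The zero function is a node without incoming wires.

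Encode $\square$ by the zero vector and the other symbols by distinct unit vectors. Place one *state node* for each bit at each site. The encoded rule $\psi$, extended by zero to invalid code words, vanishes at the origin. So we may place at each site the same finite circuit, which computes the new bits from the state nodes of that site and its two neighbors.

We normalize these circuits, in the same way at every site.

- Append a copy gate to each output, so that the outputs feed no gate.
- Insert binary trees of copy gates, so that each node feeds at most two gates.
- Subdivide wires by copy gates, so that the state nodes have level 1, every wire raises the level by one, and all outputs have the same level $L\ge3$.

Finally, add for each state node a *source node* of level $L$ without incoming wires. Make the state node the sum gate of its source and of the corresponding output. Let $\iota(\gamma)$ be the index of the source for the bit of $\gamma$.

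Each row and column of $W$ now has at most two nonzero entries, of modulus at most $\frac32$. This gives the bounds in Definition 2.2 and property 3.

Count levels modulo $L$. Then $X_n$ and $Y_n$ lie in level $n$, and $W1_{X_n}$ is supported in level $n+1$ and vanishes on sources. Since $L\ge3$, condition 2) of Assumption 3.1 holds.

At time zero only sources fire, and afterwards no source fires. Hence the state nodes always receive admissible inputs. By induction, the recursion (7) evaluates the circuits one level per step. This proves condition 1) and property 2. The last assertion follows because $X_n=\emptyset$ implies $X_{n+1}=\emptyset$. ■

A *two-counter machine* is a finite program acting on two nonnegative integers. It may increment a counter, decrement a positive counter, branch on whether a counter is zero, and halt. We use the following theorem of Minsky [18, Chapter 14]: *there is a two-counter machine for which the set*

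$$\mathcal E=\{a\ge1:\text{the machine halts when started with the counters }(a,0)\}$$

*is undecidable.* We fix such a machine.

**Lemma 4.2** *There are a cellular automaton and nonblank symbols $\gamma_0,\gamma_1$ with the following property. Let $a\ge1$, and let $c^0$ have $\gamma_0$ at site 0, $\gamma_1$ at site $a$ and blanks elsewhere. Then every $c^m$ has at most four nonblank cells, and some $c^m$ is entirely blank if and only if $a\in\mathcal E$. Every value taken by a counter occurs as a nonblank site.*

Proof. We use three marks, placed at the origin and at the values of the two counters, and one head with finitely many states. A symbol records which marks a cell contains and, if the head is there, its state. The blank has no mark and no head. Initially, site 0 holds the head, the origin mark and the second counter mark, and site $a$ holds the first counter mark.

The head executes each instruction starting from the origin. A counter is zero exactly when its mark lies there. To change a counter, the head walks right to its mark, moves the mark by one cell and returns. On reaching the halt instruction, it erases each counter mark by such an excursion. It then erases the origin mark and disappears.

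In each time step, the head changes only its own cell and moves by at most one site. This defines a rule $\psi$, which we complete arbitrarily on neighborhoods that do not occur. If the machine never halts, the head never disappears. ■

**Theorem 4.1** *There are an integer $M$, rational $M\times M$ matrices $B_{-1},B_0,B_1$ and vectors $b_0,b_1\in\mathbb Q^M$, each vector having one nonzero entry, with the following properties. For $\rho\in[0.95,1]$ define*

$$(K_\rho u)_j=\rho^{|j|}\big(B_{-1}u_{j-1}+B_0u_j+B_1u_{j+1}\big),\qquad u\in\ell^2(\mathbb Z;\mathbb R^M).$$

*The convolution $K_1$ is invertible with $\operatorname{cond}(K_1)<70$. For $\rho<1$, the operator $K_\rho$ is compact and injective.*

*For $a\ge1$, let $f_a$ equal $b_0$ at site 0, $\rho^{-a}b_1$ at site $a$, and zero elsewhere. Consider (1)–(2) with $K=K_\rho$, $f=f_a$ and unit weights, and start SSN from $u^0=0$.*

1. *The unique minimizer has exactly two nonzero coefficients, and $|g(u^*)_k|\le\frac35$ at all the others.*
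2. *If $a\notin\mathcal E$, then SSN does not converge in norm for any $\beta>0$.*
3. *If $a\in\mathcal E$, then SSN reaches $u^*$ in finitely many steps for all sufficiently large $\beta$. For $\rho=1$, this holds for all $\beta\ge105$.*

Proof. Apply Lemma 4.1 to the automaton of Lemma 4.2. Take $M=2|I|$, $d_{(j,i)}=\rho^{|j|}$ and

$$S=X_0=\{(0,\iota(\gamma_0)),\,(a,\iota(\gamma_1))\}.$$

Then (4) has the stated form, and Lemma 2.2 gives the properties of $K_\rho$. We have $T<\infty$ exactly when $a\in\mathcal E$. In that case $\bigcup_nX_n$ is finite, so $\delta>0$, with $\delta=1$ if $\rho=1$. The three claims now follow from Theorem 3.1. ■

**Corollary 4.1** *In the setting of Theorem 4.1, the following hold.*

1. *Let $\rho=1$ and fix $\beta\ge105$. No algorithm decides, given $a$, whether SSN converges. No computable function of $a$ bounds the number of steps in the convergent runs.*
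2. *Let $\rho=1$, fix $\beta\ge105$, and take $f=0$ instead of $f_a$. The set of finitely supported rational starting points from which SSN converges is undecidable.*
3. *Let $\rho=0.95$. No algorithm decides, given $a$, whether SSN converges for some $\beta>0$. There is no computable function $\bar\beta$ such that, for each $a\in\mathcal E$, SSN converges for some $\beta\le\bar\beta(a)$.*

Proof. The first sentences of 1 and 3 are immediate. A computable bound on the number of steps would bound $T$ for $a\in\mathcal E$, by Theorem 3.1. Running (7) up to this bound would then decide $\mathcal E$.

For 2, keep $X_0$ and take $S=\emptyset$ and $u^0=(-\frac32\,1_{X_0},0)$. The rows of $W$ indexed by $X_0$ vanish, so $s=0$ and $g(u^0)=(\frac32\,1_{X_0},\,3\cdot1_{X_0})$. Since $\beta>3$, we get $\sigma(u^0)=\bar\sigma^0$. By Theorem 3.1, the run converges exactly when $a\in\mathcal E$.

For the rest of 3, convergence requires $\beta\delta\ge95$. If $\bar\beta$ existed, then for $a\in\mathcal E$ every counter value $j$ would satisfy $\bar\beta(a)\rho^{2j}\ge95$. We could then decide $\mathcal E$ by running the machine until it halts, violates this bound or repeats a configuration. ■

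The construction also produces behavior that is impossible in finite dimensions.

**Example 4.1** *Take the alphabet $\{0,1\}$ with blank 0, one nonblank cell, $d\equiv1$, $S=X_0$ and $\beta\ge105$. Then $u^*$ has one nonzero coefficient.*

*For the rule $c_j^{m+1}=c^m_{j-1}$, the active nodes outside $S$ are bounded in number and move to infinity. Since $K^*K$ is banded, the linear system eventually splits. Thus $u^n-u^*$ is a bounded pulse of norm at least 190 whose support escapes. The iterates converge to $u^*$ weakly but not strongly.*

*For the rule $c_j^{m+1}=\max\{c^m_{j-1},c^m_j\}$, we have $|X_{1+mL}|=m+1$. Both the iterates and the sizes of the linear systems are unbounded.*

## 5 Semismooth quasi-Newton Method (SSQN)

In the runs of Theorem 4.1 with $\rho=1$ and $\beta\ge105$, the number of active coefficients is bounded independently of $n$ and $a$. This makes the result stable in the operator norm, which is the norm used for SSQN in [14]. Let $A=K_1^*K_1$, and choose $\tau>0$ with $A\ge\tau I$.

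**Theorem 5.1** *Let $\rho=1$ and $\beta\ge106$. There is $\Delta>0$, independent of $a$, with the following property. Let $F$ be twice continuously Fréchet differentiable on $\mathcal H$, and suppose that*

$$\|F'(0)+K_1^*f_a\|\le\Delta,\qquad\sup_u\|F''(u)-A\|\le\Delta,\qquad\sup_n\|C^n-A\|\le\Delta,\qquad\|u^0\|\le\Delta.$$

*Then iteration (3) with unit weights is well defined. If $a\in\mathcal E$, it converges to the minimizer of (1). If $a\notin\mathcal E$, it does not converge in norm.*

Proof. Let $\bar u^n$ be the iterates of Theorem 4.1, and put $\bar g(u)=K_1^*f_a-Au$. By Lemmas 4.1 and 4.2, the sizes $|X_n\cup R_n|$ are bounded. By Lemma 3.1, there is then a constant $r$ with $\|\bar u^n\|\le r$ for all $n$ and $a$.

Every entry of $\bar u^n+\beta\bar g(\bar u^n)$ has distance at least $\frac1{10}$ from $\pm\beta$. For $n=0$, the entries are $0$, $\frac32\beta$ and $3\beta$. For $n\ge1$ we use Lemma 3.1. At an inactive index of $\bar\sigma^{n-1}$, it gives $\big||\bar g_k|-1\big|\ge\frac1{10}$. At an active index, it gives $\frac3{20}\le|\bar u^n_k|\le210\le2\beta-2$.

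Choose $\epsilon\in(0,1]$ and then $\Delta>0$ such that

$$(1+\beta\|A\|)\epsilon+\beta\Delta(r+2)<\tfrac1{10},\qquad\frac{6\Delta(r+1)}\tau\le\epsilon,\qquad\Delta\le\min\{\epsilon,\tau/8\}. \tag{9}$$

Since $\langle C^nv,v\rangle\ge\frac\tau2\|v\|^2$, every finite principal block of $C^n$ has an inverse of norm at most $2/\tau$. So (3) is well defined.

We prove by induction that $\|u^n-\bar u^n\|\le\epsilon$. This holds for $n=0$. If it holds for $n$, then

$$\|g(u^n)-\bar g(u^n)\|\le\Delta(1+\|u^n\|)\le\Delta(r+2).$$

The first inequality in (9) therefore gives $\sigma^n=\bar\sigma^n$. Hence $u^{n+1}-\bar u^{n+1}$ is supported in $\mathbb A^n$, and on this set

$$C^n(u^{n+1}-\bar u^{n+1})=g(u^n)-\bar g(u^n)-(C^n-A)(\bar u^{n+1}-u^n).$$

It follows that $\|u^{n+1}-\bar u^{n+1}\|\le\frac2\tau\Delta\big((r+2)+(2r+1)\big)\le\epsilon$.

If $a\notin\mathcal E$, Theorem 3.1 now gives $\|u^{n+1}-u^n\|\ge188$ for all large $n$.

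If $a\in\mathcal E$, the pattern is eventually a fixed $\sigma$ with active set $\mathbb A$. For large $n$, the steps $v^n=u^{n+1}-u^n$ are supported in $\mathbb A$, and on this set

$$C^{n+1}v^{n+1}=g(u^{n+1})-\sigma=g(u^{n+1})-g(u^n)+C^nv^n.$$

The right-hand side has norm at most $2\Delta\|v^n\|$. Thus $\|v^{n+1}\|\le\frac12\|v^n\|$, and $u^n$ converges to some $u$ supported in $\mathbb A$, with $g(u)=\sigma$ there. Passing to the limit in Definition 2.1 gives $\sigma_ku_k\ge0$ on $\mathbb A$ and $|g(u)_k|\le1$ elsewhere. Since $F$ is strongly convex, $u$ is the minimizer. ■

**Corollary 5.1** *Let $\beta$ and $\Delta$ be as in Theorem 5.1. Let $F$ be quadratic with Hessian $\tilde A$, where $\|\tilde A-A\|\le\Delta/2$ and $\|F'(0)+K_1^*f_a\|\le\Delta$. Start SSQN with Broyden's update [14, Algorithm 5.1] from $u^0=0$ and any $C^0$ with $\|C^0-\tilde A\|\le\Delta/2$. Then it converges in norm if and only if $a\in\mathcal E$.*

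Proof. As in [14, Lemma 5.2], we have $C^{n+1}-\tilde A=(C^n-\tilde A)(I-\Pi_n)$, where $\Pi_n$ is the orthogonal projection onto the span of $u^{n+1}-u^n$. A zero step leaves $C^n$ unchanged. Hence $\|C^n-A\|\le\Delta$ for all $n$, and Theorem 5.1 applies. ■

**Remark 5.1** *The choice $C^n=F''(u^n)$ is allowed in Theorem 5.1. Thus SSN has the same set $\mathcal E$ of convergent instances for all operators in a ball around $K_1$ and for all sufficiently small noise. The phenomenon does not come from ties or degeneracy.*

## 6 SSN for small condition numbers

We finally show that, for large $\beta$, the number 70 cannot be replaced by $1+\sqrt2$. The weights $\omega_k\ge\omega_{min}>0$ are arbitrary again. Let $F$ be given by (2), put $A=K^*K$, and suppose that

$$0<\tau_1I\le A\le\tau_2I,\qquad\theta:=\frac{\tau_1+\tau_2}{\sqrt{8\tau_1\tau_2}}<1,\qquad\beta\ge\sqrt{\frac2{\tau_1\tau_2}}. \tag{10}$$

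The condition $\theta<1$ means $\sqrt{\tau_2/\tau_1}<1+\sqrt2$. For comparison, the norm bound $1/3$ for absolute value equations in [2, 10] corresponds, under the Cayley transform, to $\sqrt{\tau_2/\tau_1}<2$ for sign-constrained problems. Our proof combines a sector inequality with a storage function, a standard device of control theory (cf. [13]).

Dividing (1) by $\sqrt{\tau_1\tau_2}$ and multiplying $\beta$ by the same number changes neither the iterates nor $\beta A$. We may therefore assume $\tau_1\tau_2=1$ and $\beta\ge\sqrt2$.

Let $u^*$ be the minimizer and $g^*=g(u^*)$. The graph of $\omega_k\partial|\cdot|$ consists of three closed pieces, one for each sign. The squared distances from $(u^*_k,g^*_k)$ to these pieces are

$$P_k(0)=(u_k^*)^2,\qquad P_k(\pm1)=(\pm\omega_k-g_k^*)^2+\min\{\pm u_k^*,0\}^2.$$

**Lemma 6.1** *Let $u$ be the Newton point of $\sigma$, and put $v=u-u^*$ and $e=g(u)-g^*$. If $\beta\ge\sqrt2$, then for every $k$,*

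$$P_k(\sigma_k^+)\le P_k(\sigma_k)+v_k^2+e_k^2+2\sqrt2\,v_ke_k. \tag{11}$$

Proof. We drop the index $k$, write $Q$ for the right-hand side, and use Lemma 2.1.

First let $u^*=0$, so that $P(0)=0$ and $|g^*|\le\omega$.

- If $\sigma=0$, then $Q=e^2$. Moreover, $\sigma^+=\pm1$ implies $|e|\ge|\pm\omega-g^*|$.
- If $\sigma=1$, then $e=\omega-g^*\ge0$ and $Q=(v+\sqrt2e)^2$. If $\sigma^+=1$, then $v>0$ and $Q\ge e^2=P(1)$. If $\sigma^+=-1$, then $v<-2\sqrt2\,\omega$. So $v+\sqrt2e<-\sqrt2(\omega+g^*)\le0$ and $Q\ge P(-1)$.
- The case $\sigma=-1$ is symmetric.

Next let $u^*>0$; the case $u^*<0$ is symmetric. Now $g^*=\omega$, $P(1)=0$, $P(0)=(u^*)^2$ and $P(-1)=(u^*)^2+4\omega^2$.

- If $\sigma=1$, then $Q=v^2$. Here $\sigma^+=0$ implies $v\le-u^*$, and $\sigma^+=-1$ implies $v<-u^*-2\omega$.
- If $\sigma=0$, then $v=-u^*$ and $Q=(e-\sqrt2u^*)^2$. Here $\sigma^+=0$ implies $e\le0$, and $\sigma^+=-1$ implies $e<-2\omega$.
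- If $\sigma=-1$, then $e=-2\omega$ and $Q=(u^*)^2+(v-2\sqrt2\,\omega)^2$. Here $\sigma^+=-1$ implies $v<0$.

In each case $Q\ge P(\sigma^+)$. ■

**Theorem 6.1** *Let $F$ be given by (2) and assume (10). For every $u^0\in\mathcal H$, SSN reaches $u^*$ in finitely many steps, and*

$$\|u^{n+1}-u^*\|^2\le\frac{\theta^{\lfloor n/2\rfloor+1}}{1-\theta}\,\|I-\beta A\|^2\,\|u^0-u^*\|^2.$$

Proof. Put $\Phi_n=\sum_kP_k(\sigma^n_k)$. With $v=u^{n+1}-u^*$ and $e=-Av$, put $E_n=\|v\|^2+\|e\|^2$. The spectral bounds give

$$0\ge\langle(A-\tau_1I)v,(A-\tau_2I)v\rangle=E_n+2\sqrt2\,\theta\langle v,e\rangle.$$

Summing (11) over $k$, we obtain

$$\Phi_{n+1}\le\Phi_n-cE_n,\qquad c=\theta^{-1}-1>0. \tag{12}$$

We also have $\Phi_n\le E_n+E_{n-1}$ for $n\ge1$. Indeed, if $\sigma^n_k=0$, then $P_k(0)=v_k^2$. If $\sigma_k^n=\pm1$, the first term of $P_k(\pm1)$ equals $e_k^2$. The second term is at most $(u^n_k-u^*_k)^2$, because Lemma 2.1 gives $\pm u_k^n\ge0$.

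Using (12) twice, we find

$$\Phi_{n+1}\le\Phi_{n-1}-c\Phi_n\le\Phi_{n-1}-c\Phi_{n+1},$$

that is, $\Phi_{n+1}\le\theta\Phi_{n-1}$. Hence $cE_n\le\Phi_n\le\theta^{\lfloor n/2\rfloor}\Phi_0$.

To bound $\Phi_0$, write $u_k^0+\beta g(u^0)_k=\hat u+\beta\hat g$ with $(\hat u,\hat g)$ on the piece of sign $\sigma^0_k$. The graph is monotone, so $(\hat u-u_k^*)(\hat g-g_k^*)\ge0$. Since $\beta\ge1$,

$$P_k(\sigma_k^0)\le\big(\hat u-u^*_k+\beta(\hat g-g^*_k)\big)^2=\big[(I-\beta A)(u^0-u^*)\big]_k^2.$$

Summing over $k$ proves the estimate.

Finally, $g^*\in\ell^2$ and $\omega_k\ge\omega_{min}$. So for all but finitely many $k$ we have $u^*_k=0$ and $P_k(\pm1)\ge\omega_{min}^2/4$. The positive values of the functions $P_k$ are thus bounded away from zero. It follows that $\Phi_n=0$ for large $n$, and then $E_n=0$. ■

## 7 Conclusion and future works

The local theorems of [14] cannot be completed by an algorithmic criterion for convergence of the undamped methods in $\ell^2$. The obstruction appears for a fixed, strongly convex multichannel deconvolution problem whose minimizer has two nonzero coefficients, and it persists under small perturbations. For a fixed compact injective operator, even the existence of a suitable $\beta$ is undecidable. Our results make no claim about methods with a line search.

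Three questions remain open here. The first is the least condition number at which undecidability occurs for large $\beta$; Theorems 4.1 and 6.1 place it between $1+\sqrt2$ and 70, and we do not claim that either bound is sharp. The second is whether a single channel suffices. The third is whether convergence can be undecidable for a compact operator when $\beta$ is fixed in advance.
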